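# Convex optimal control with fixed state dimension in polylogarithmically many sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feasible convex optimal control problems with linear ODE constraints, fixed state dimension, and pointwise control and state constraints are considered. The data are assumed to be bounded and Lipschitz continuous in state and control. No Legendre–Clebsch condition, constraint qualification, or regularity of multipliers is required. A deterministic homotopy method is shown to reach accuracy $\varepsilon$ in cost and constraints after $\operatorname{polylog}(1/\varepsilon)$ sweeps of pointwise operations. For discrete problems with $N$ stages of fixed dimension, it needs $\operatorname{polylog}(N/\varepsilon)$ parallel steps and $N\operatorname{polylog}(N/\varepsilon)$ real arithmetic operations. The corresponding interior point bounds involve $\sqrt N$ steps.

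**AMS MSC 2020:** 49M29, 90C25, 65Y05

**Keywords:** optimal control, state constraints, mesh independence, iteration complexity

## 1 Introduction

This paper takes up the question behind [14, 16]: how many steps are needed to solve a constrained optimal control problem, if the count must not depend on the discretization? The function space interior point methods of those papers follow the central path within an $L_\infty$ tube of radius proportional to $\sqrt\mu$, and need $O(\log(1/\varepsilon))$ Newton steps. Their analysis rests on a strengthened Legendre–Clebsch condition and on essentially bounded multipliers. This excludes pure state constraints, bang-bang controls, and singular arcs.

We remove both assumptions for convex problems in one independent variable, at the price of a higher power of the logarithm. For states $y(t)\in\mathbb R^m$ we consider

$$
\min J(y,u)=\int_0^1 f(t,y,u)\,dt+f_1(y(1))\quad\text{subject to}\quad
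\begin{aligned}
&y'=Ay+Bu,\quad u(t)\in U(t)&&\text{a.e.},\\
&g(t,y(t))\le0,\quad |y(t)|\le1&&\text{for all }t,
\end{aligned}\tag{1}
$$

with convex data that need not be continuous in $t$. Here and below, $|\cdot|$ is the maximum norm. Boundary conditions are expressed through $g(0,\cdot)$ and $g(1,\cdot)$. The discrete counterpart is the convex program

$$
\min\sum_{i=1}^N\varphi_i(z_i,z_{i+1})\quad\text{subject to}\quad\psi_i(z_i,z_{i+1})\le0,\quad z_i\in[-1,1]^m. \tag{2}
$$

It includes linear model predictive control and banded linear programs with bounded variables.

For fixed $m$ and bounded Lipschitz data, Theorem 4.1 solves feasible problems (2) to accuracy $\varepsilon$ in $\operatorname{polylog}(N/\varepsilon)$ parallel steps with nearly linear total work. Theorem 4.2 solves (1) in $\operatorname{polylog}(1/\varepsilon)$ sweeps. Each sweep minimizes the Hamiltonian pointwise, as in control reduced methods [15].

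For state constraints, convergence of barrier methods is known [7, 12], but the complexity bounds in [2, 6] are polynomial in $1/\varepsilon$. Active set iteration counts are observed to grow under mesh refinement [9]. Overlapping decomposition converges fast under controllability and second order conditions [8].

Interior point methods for (2) need $O(\sqrt N\log(N/\varepsilon))$ steps in the linear and quadratic case; see [17] for their use in control. The methods of [4, 5] make the number of evaluations of single terms, or the total work, nearly linear. Their number of sequential steps remains polynomial in $N$. The central path itself is an obstruction: the linear programs of [3] can be written in the form (2) with $m=2$, and their paths make $\sqrt N/\operatorname{polylog}N$ sharp turns. Parallel dynamic programming [11] has logarithmic depth, but on a grid it needs $\varepsilon^{-\Omega(m)}$ values per stage. To our knowledge, polylogarithmic depth together with nearly linear work is new even for linear programs of arbitrary fixed bandwidth.

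Both problems will be reduced to finding a saddle point of a *chain*

$$
L(x,\lambda)=\sum_{i=1}^N H_i(x_i,\lambda_i)+\sum_{i=1}^{N-1}\langle b_i(\lambda_i),a_{i+1}(x_{i+1})\rangle,\qquad x_i\in X_i,\ \lambda_i\in\Lambda_i. \tag{3}
$$

Here $X_i,\Lambda_i\subset\mathbb R^m$ are nonempty polytopes, and $H_i$ is convex in $x_i$ and concave in $\lambda_i$. The maps $a_i,b_i:\mathbb R^m\to\mathbb R^r$ are affine, with $a_1=b_N=0$. We call $r\le m$ the *width*. The chain has *size* at most $M\ge1$ if $M$ bounds the polytopes, the coefficients of $a_i,b_i$, and the values and Lipschitz constants of the $H_i$. The *gap* of $(x,\lambda)$ is $\max L(x,\cdot)-\min L(\cdot,\lambda)$.

We do not follow a central path. Instead, the primal and the dual solution are enclosed pointwise in sets whose widths have a *product* of order $\mu$, and $\mu$ is halved repeatedly. Each halving rests on an alternative. Either the two ends of an interval hardly influence each other, or the interval carries a direction along which all solutions have bounded variation. Such a direction can be treated by a first order method, and the remaining problem has width $r-1$.

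The flux identity used below is a discrete form of the monotonicity of convex Hamiltonian flows [10]. Composition of interval value functions is standard, cf. [11]. The recursion of bounded depth is reminiscent of Simon's factorization forests [13].

Throughout, $0<\varepsilon\le1$, and $C$ denotes constants that depend only on $m$. A quantity is called *polylogarithmic* if it is at most $C\ell^{cm^2}$, where $\ell=2+\log(NM/\varepsilon)$ and $c$ is an absolute constant. Arithmetic operations and comparisons on real numbers have unit cost. *Depth* is the number of parallel steps.

## 2 Subproblems on intervals

A chain is *normalized* if all sets $a_i(X_i)$ and $b_i(\Lambda_i)$ lie in $Q=[-1,1]^r$. In this section we fix a normalized chain of width $r\ge1$ and a number $0<\delta\le1$.

Let $I=\{j,\dots,k\}$. A *primal path* on $I$ is a tuple $x=(x_j,\dots,x_k,\xi_{k+1})$, and a *dual path* is a tuple $\lambda=(\eta_{j-1},\lambda_j,\dots,\lambda_k)$, where $x_i\in X_i$ and $\lambda_i\in\Lambda_i$. Their *boundary data* are $(\eta,\xi)=(\eta_{j-1},\xi_{k+1})\in Q^2$. For $i\in I$ we write $\xi_i=a_i(x_i)$ and $\eta_i=b_i(\lambda_i)$, carrying over superscripts. Define

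$$
L_I(x,\lambda)=\sum_{i=j}^kH_i(x_i,\lambda_i)+\sum_{i=j-1}^k\langle\eta_i,\xi_{i+1}\rangle .
$$

Its saddle value for fixed boundary data is denoted by $V_I(\eta,\xi)$. This function has Lipschitz constant $r$ in each argument.

For $\xi,\eta\in\mathbb R^r$ let

$$
P_i(x_i,\xi)=\max_{\lambda_i\in\Lambda_i}\big(H_i(x_i,\lambda_i)+\langle b_i(\lambda_i),\xi\rangle\big),\qquad
D_i(\eta,\lambda_i)=\min_{x_i\in X_i}\big(H_i(x_i,\lambda_i)+\langle\eta,a_i(x_i)\rangle\big).
$$

These functions have Lipschitz constant $r$ in $\xi$ and $\eta$, respectively, and $P_i$ is jointly convex. Optimizing $L_I$ over one path at a time gives

$$
\sum_{i\in I}D_i(\eta_{i-1},\lambda_i)+\langle\eta_k,\xi\rangle\ \le\ V_I(\eta,\xi)\ \le\ \langle\eta,\xi_j\rangle+\sum_{i\in I}P_i(x_i,\xi_{i+1}). \tag{4}
$$

The same bounds enclose $L_I(x,\lambda)$. Their difference is the gap $\Gamma(x,\lambda)=\sum_{i\in I}\gamma_i(x,\lambda)$, where

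$$
\gamma_i(x,\lambda)=\big[P_i(x_i,\xi_{i+1})-\langle\eta_i,\xi_{i+1}\rangle\big]-\big[D_i(\eta_{i-1},\lambda_i)-\langle\eta_{i-1},\xi_i\rangle\big]. \tag{5}
$$

Since $H_i(x_i,\lambda_i)$ lies between the two brackets, $\gamma_i\ge0$. A pair with $\Gamma\le\delta$ is called a *$\delta$-solution*.

**Lemma 2.1.** *Let $I$ be the union of $I_1=\{j,\dots,i\}$ and $I_2=\{i+1,\dots,k\}$, and let $(x^*,\lambda^*)$ be an exact solution on $I$ with data $(\eta,\xi)$. Then $(\xi^*_{i+1},\eta^*_i)$ is a saddle point on $Q^2$ of*

$$
S(\xi',\eta')=V_{I_1}(\eta,\xi')+V_{I_2}(\eta',\xi)-\langle\eta',\xi'\rangle,
$$

*and $V_I(\eta,\xi)=\min_{\xi'\in Q}\max_{\eta'\in Q}S(\xi',\eta')$.*

*Proof.* All terms (5) vanish, so the restrictions to $I_1$ and $I_2$ are exact solutions. Hence (4) yields

$$
\begin{aligned}
V_{I_1}(\eta,\xi')&\ge V_{I_1}(\eta,\xi^*_{i+1})+\langle\eta_i^*,\xi'-\xi_{i+1}^*\rangle,\\
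V_{I_2}(\eta',\xi)&\le V_{I_2}(\eta_i^*,\xi)+\langle\eta'-\eta_i^*,\xi^*_{i+1}\rangle .
\end{aligned}
$$

These are the saddle point inequalities. The saddle value is $L_{I_1}+L_{I_2}-\langle\eta_i^*,\xi^*_{i+1}\rangle=L_I$, evaluated at the solution. □

Next we compare paths with different boundary data. The *flux* of two primal paths $x^0,x^1$ and two dual paths $\lambda^0,\lambda^1$ is

$$
\Phi_i=\langle\eta_i^1-\eta_i^0,\ \xi^1_{i+1}-\xi^0_{i+1}\rangle,\qquad j-1\le i\le k .
$$

**Lemma 2.2.** *Any such paths satisfy*

$$
\sum_{i\in I}|\Phi_i-\Phi_{i-1}|\le\sum_{\alpha,\beta\in\{0,1\}}\Gamma(x^\alpha,\lambda^\beta), \tag{6}
$$

$$
\Gamma(x^0,\lambda^1)+\Gamma(x^1,\lambda^0)\le\Gamma(x^0,\lambda^0)+\Gamma(x^1,\lambda^1)+8r. \tag{7}
$$

*Proof.* By (5),

$$
\Phi_i-\Phi_{i-1}=\gamma_i(x^0,\lambda^1)+\gamma_i(x^1,\lambda^0)-\gamma_i(x^0,\lambda^0)-\gamma_i(x^1,\lambda^1).
$$

Now use $\gamma_i\ge0$ for (6), and $|\Phi_i|\le4r$ for (7). □

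**Definition 2.3.** *A* channel *on $I$ consists of paths $x^0,x^1,\lambda^0,\lambda^1$ such that $\Gamma(x^\alpha,\lambda^\beta)\le10r$ for all $\alpha,\beta$, and $\Phi_i\ge\delta$ for $j\le i<k$.*

On a single node, any $\delta$-solution taken twice is a channel. On longer intervals, a channel arises whenever the two ends interact.

**Lemma 2.4.** *For $\alpha,\beta\in\{0,1\}$, let $(x^{\alpha\beta},\lambda^{\alpha\beta})$ be a $\delta$-solution with data $(\eta^\alpha,\xi^\beta)$, and let $V^{\alpha\beta}=V_I(\eta^\alpha,\xi^\beta)$. If*

$$
V^{00}+V^{11}-V^{01}-V^{10}\ge5\delta, \tag{8}
$$

*then $x^0=x^{01}$, $x^1=x^{10}$, $\lambda^0=\lambda^{11}$, $\lambda^1=\lambda^{00}$ form a channel.*

*Proof.* By (7), the four gaps are at most $2\delta+8r\le10r$. Let $\Gamma_{\le i}$ and $\Gamma_{>i}$ denote partial sums of (5), and consider

$$
\Gamma_{\le i}(x^{01},\lambda^{00})+\Gamma_{\le i}(x^{10},\lambda^{11})+\Gamma_{>i}(x^{10},\lambda^{00})+\Gamma_{>i}(x^{01},\lambda^{11})\ \ge\ 0 .
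$$

The inner products telescope, and those between nodes $i$ and $i+1$ add up to $\Phi_i$. In the first two sums, the paired paths come from solutions with the same left datum. In the last two, they come from solutions with the same right datum. The remaining terms therefore equal the upper bounds (4) for $V^{01}$ and $V^{10}$ minus the lower bounds for $V^{00}$ and $V^{11}$. Each bound is accurate to $\delta$, so (8) gives $0\le\Phi_i-5\delta+4\delta$. □

The main step is that channels reduce the width. Their constants do not depend on the length of the interval, which therefore enters only through a logarithm.

**Theorem 2.5.** *Let $I$ be the union of two adjacent intervals with given channels. For any data $(\eta,\xi)\in Q^2$, a $\delta$-solution on $I$ can be computed by solving $C\delta^{-10}\log(2N)$ chains on $I$ of width $r-1$, each up to a gap $\delta/C$. Their size is polynomial in $1/\delta$ and in the size of the given chain. Each call is accompanied by $C|I|$ operations of depth $C\log(2N)$.*

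*Proof.* Let $(x^*,\lambda^*)$ be an exact solution, $V=V_I(\eta,\xi)$, and $i_0$ the last node of the left interval. Concatenate the two channels, dropping the boundary values at the junction. This changes only $\gamma_{i_0}$ and $\gamma_{i_0+1}$, each by at most $4r$. Thus $\Gamma(x^\alpha,\lambda^\beta)\le28r$, and (7) gives

$$
\Gamma(x^*,\lambda^\beta)\le36r,\qquad\Gamma(x^\alpha,\lambda^*)\le36r. \tag{9}
$$

*Coordinates of bounded variation.* For $j\le i<k$ with $i\ne i_0$, set

$$
h_i=\xi^1_{i+1}-\xi^0_{i+1},\qquad p_i=(\eta_i^1-\eta_i^0)/\Phi_i .
$$

Let $h_{i_0}=p_{i_0}$ be the first unit vector. Then $\langle p_i,h_i\rangle=1$ throughout. Define

$$
s_i(x)=\langle p_i,\xi_{i+1}-\xi^0_{i+1}\rangle,\qquad t_i(\lambda)=\langle\eta_i-\eta_i^0,h_i\rangle,\qquad s_{j-1}=t_k=0 .
$$

For $i\neq i_0$, each of $\Phi_i$, $\Phi_is_i(x^*)$, and $t_i(\lambda^*)$ is a flux. By (6) and (9), these fluxes have variation at most $C$. Since $\Phi_i\ge\delta$ for $i\ne i_0$, while $|s_i|\le C/\delta$ and $|t_i|\le C$ for all $i$, there is $R=C\delta^{-2}$ with

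$$
\sum_{i=j}^{k-1}|s_i(x^*)-s_{i-1}(x^*)|\le R,\qquad\sum_{i=j}^{k-1}|t_i(\lambda^*)-t_{i+1}(\lambda^*)|\le R-1. \tag{10}
$$

*Removing one direction.* Introduce vectors $d,w$ indexed by $j,\dots,k-1$, with $\|d\|_1,\|w\|_1\le R$. Put $E_i=d_j+\dots+d_i-s_i(x)$ and $E_{j-1}=0$, and define

$$
\hat L(x,d;\lambda,w)=L_I(x,\lambda)+\sum_{i=j}^{k-1}\big(t_i(\lambda)(E_i-E_{i-1})+w_iE_i\big).
$$

This function is convex in $(x,d)$ and concave in $(\lambda,w)$. We have $E_i-E_{i-1}=d_i-s_i+s_{i-1}$, and the product $t_is_{i-1}$ involves only node $i$. Up to affine terms, the coupling between nodes $i$ and $i+1$ has therefore become

$$
\langle\eta_i,(\mathrm{Id}-h_ip_i^T)\,\xi_{i+1}\rangle .
$$

The matrix has range $p_i^\perp$. On this subspace, the coordinate at which $p_i$ is largest in modulus is a combination of the others with coefficients in $[-1,1]$. Hence the matrix factors through $\mathbb R^{r-1}$ with entries bounded by $C/\delta$. For fixed $(d,w)$, the function $\hat L$ is thus a chain of width $r-1$ and of the stated size.

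*Outer iteration.* Let $\sigma=\delta/C\le1/2$, with the constant fixed at the end. Given $(d',w')$, solve this chain up to a gap $\sigma/2$, with result $(x',\lambda')$. Consider the gradients at this point,

$$
\partial_{w_i}\hat L=E_i,\qquad\partial_{d_i}\hat L=t_i+w'_i+\dots+w'_{k-1}.
$$

They are bounded by $CR$ and are computed by prefix sums. The first does not depend on $(\lambda,w)$, and the second does not depend on $(x,d)$.

Set $d_i^*=s_i(x^*)-s_{i-1}(x^*)$, which is admissible by (10). Then $\hat L(x^*,d^*;\lambda',w')=L_I(x^*,\lambda')\le V$. Consequently, for all $(\lambda,w)$,

$$
\hat L(x',d';\lambda,w)\le V+\frac\sigma2+\langle\partial_w\hat L,w-w'\rangle+\langle\partial_d\hat L,d'-d^*\rangle. \tag{11}
$$

We update $d'$ and $w'$ by multiplicative weights on the vertices of the $\ell_1$ ball. For $T\ge4\log(2N)$ linear losses with gradients bounded by $K$, the average loss of this method exceeds that of any fixed point of the ball by at most $CRK\sqrt{\log(2N)/T}$; see [1, Thm. 2.1]. Average (11) over $T=C\delta^{-10}\log(2N)$ iterations. By convexity, the average $(x,d)$ of the iterates satisfies

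$$
\hat L(x,d;\lambda,w)\le V+\sigma\qquad\text{for all }(\lambda,w). \tag{12}
$$

*Recovering a primal path.* In (12), take $\lambda=\lambda^*$ and $w$ with $\langle w,E\rangle=R|E|$. Summation by parts and (10) give

$$
V+\sigma\ge L_I(x,\lambda^*)-(R-1)|E|+R|E|\ge V+|E|,
$$

so $|E|\le\sigma$. Put $E_k=E_{k-1}$ and $\epsilon_i=E_i-E_{i-1}$. Taking $w=0$ in (12) and maximizing over $\lambda$ gives

$$
\langle\eta,\xi_j\rangle+\sum_{i\in I}P_i(x_i,\xi_{i+1}+\epsilon_ih_i)-\sum_{i\in I}\epsilon_iq_i\le V+C\sigma,\qquad q_i=\langle\eta_i^0,h_i\rangle. \tag{13}
$$

Here and from now on, $h_i=\xi^1_{i+1}-\xi^0_{i+1}$ for all $j-1\le i\le k$. The change of $h_{i_0}$ is covered by the constant in (13), because $|\epsilon_{i_0}|\le2\sigma$.

We absorb the jumps $\epsilon_ih_i$ by mixing with the channel. Let $c_i=\sigma+(1-2\sigma)E_{i-1}\in[0,2\sigma]$ and

$$
\hat x_i=(1-2\sigma)x_i+c_ix_i^1+(2\sigma-c_i)x_i^0,
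$$

and define $\hat\xi_{k+1}$ by the same formula. Since $c_{i+1}-c_i=(1-2\sigma)\epsilon_i$,

$$
\hat\xi_{i+1}=(1-2\sigma)(\xi_{i+1}+\epsilon_ih_i)+c_i\xi^1_{i+1}+(2\sigma-c_i)\xi^0_{i+1}.
$$

Write $P_i^\alpha=P_i(x_i^\alpha,\xi^\alpha_{i+1})$. Joint convexity yields

$$
P_i(\hat x_i,\hat\xi_{i+1})\le(1-2\sigma)P_i(x_i,\xi_{i+1}+\epsilon_ih_i)+2\sigma P_i^0+c_i(P_i^1-P_i^0). \tag{14}
$$

By (9), $\sum_{i\in I} P_i^0\le V+C$. By (5), $P_i^1-P_i^0\le\gamma_i(x^1,\lambda^0)+q_i-q_{i-1}$, so summation by parts gives

$$
\sum_{i\in I}c_i(P_i^1-P_i^0)\le C\sigma-(1-2\sigma)\sum_{i\in I}\epsilon_iq_i .
$$

Summing (14), and using (13) and $|\hat\xi_j-\xi_j|\le4\sigma$, we obtain

$$
\langle\eta,\hat\xi_j\rangle+\sum_{i\in I}P_i(\hat x_i,\hat\xi_{i+1})\le V+C\sigma .
$$

Resetting $\hat\xi_{k+1}$ to $\xi$ costs at most $4r\sigma$. For a suitable constant in the definition of $\sigma$, the upper bound (4) of the resulting path is at most $V+\delta/2$.

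Finally, replace $L$ by $-L$, exchange the roles of $x$ and $\lambda$, and reverse the order of the nodes. This gives a normalized chain with the same gaps. Its fluxes have the opposite sign, which is corrected by exchanging $x^0$ and $x^1$. The same construction then provides a dual path whose lower bound is at least $V-\delta/2$. □

## 3 The homotopy

Suppose that $L/\mu$ is a normalized chain on polytopes containing the solution. The next theorem, applied to $L/\mu$, passes from $\mu$ to $\mu/2$. By appending trivial nodes we assume that $N$ is a power of two, and we set $n=1+\log_2N$.

**Theorem 3.1.** *Let $L$ be a normalized chain of width $r\ge1$. One can compute $2r$ additional inequalities for each polytope, satisfied by every saddle point, and a representation of $2L$ as a normalized chain on the smaller polytopes. The size grows by a factor of at most $Cn$. Each node takes part in at most $Cn^{2r+12}$ direct evaluations and calls to chains of width $r-1$ as in Theorem 2.5. The remaining work per node and the remaining depth are polylogarithmic.*

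*Proof.* Let $1/\delta$ be an integer of order $n$, fixed below, and let $G=Q\cap\delta\mathbb Z^r$. A *table* for $I$ consists of a $\delta$-solution for each datum in $G^2$, together with values $\tilde V_I$ satisfying $|\tilde V_I-V_I|\le2\delta$. These values are obtained by evaluating $L_I$ at the $\delta$-solutions.

*Open and closed intervals.* We process the dyadic intervals from short to long. Single nodes are tabulated directly, as chains without coupling, and are called *open*. Every open interval will have a channel.

If both halves of a dyadic interval $I$ are open, we compute its table by Theorem 2.5. If some mixed difference of $\tilde V_I$, formed as in (8), is at least $13\delta$, then Lemma 2.4 provides a channel and $I$ is called open. Otherwise $I$ is called *closed*. Intervals with a half that is not open are not processed.

Each table is computed afresh, so errors do not accumulate from level to level. A node belongs to at most $n$ tables with $Cn^{2r}$ entries, and each entry takes $Cn^{11}$ calls. This gives the stated count.

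Closed intervals are pairwise disjoint. By induction, a dyadic interval that contains no closed interval is open. If $I$ is closed, the failed test and Lipschitz continuity give

$$
|V_I(\eta,\xi)-V_I(\eta,0)-V_I(0,\xi)+V_I(0,0)|\le C\delta\qquad\text{on }Q^2. \tag{15}
$$

*Value functions between two nodes.* Fix $i<N$ and let

$$
V^-(\xi)=V_{\{1,\dots,i\}}(0,\xi),\qquad V^+(\eta)=V_{\{i+1,\dots,N\}}(\eta,0).
$$

Let $I=\{j,\dots,k\}$ be the last closed interval contained in $\{1,\dots,i\}$. By Lemma 2.1 and (15), the function $V_{\{1,\dots,k\}}(0,\cdot)$ differs from $V_I(0,\cdot)$ by a constant and an error of at most $C\delta$.

The nodes $k+1,\dots,i$ form at most $2n$ dyadic intervals, all of which are open. We append them one by one, using the formula of Lemma 2.1 with $G$ in place of $Q$ and tables in place of values. Each step adds an error of at most $C\delta$. If there is no closed interval, we start from the first interval of a dyadic decomposition of $\{1,\dots,i\}$. The function $V^+$ is treated in the same way.

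We obtain functions $\tilde V^\pm$ on $G$. Up to an additive constant,

$$
\tilde S(\xi,\eta)=\tilde V^-(\xi)+\tilde V^+(\eta)-\langle\eta,\xi\rangle
$$

approximates $S=V^-(\xi)+V^+(\eta)-\langle\eta,\xi\rangle$ on $G^2$ within $\omega=Cn\delta$. We take $\omega\ge4r\delta$ and now fix $\delta$ such that $34(r+1)\omega\le1$.

*Localization.* Let $v=\min_{\xi\in G}\max_{\eta\in G}\tilde S$ and

$$
G_1=\{\xi\in G:\max_{\eta\in G}\tilde S\le v+4\omega\},\qquad G_2=\{\eta\in G:\min_{\xi\in G}\tilde S\ge v-4\omega\}.
$$

Any saddle point of $L$ yields a saddle point $(\xi^*,\eta^*)=(\xi^*_{i+1},\eta^*_i)$ of $S$, by Lemma 2.1. The function $S$ has Lipschitz constant $2r$ in each argument. Hence, apart from the additive constant, $v$ is within $2\omega$ of the saddle value. It follows that the grid points nearest to $\xi^*$ and $\eta^*$ belong to $G_1$ and $G_2$.

Choose $\bar\xi\in G_1$ and $\bar\eta\in G_2$. On $G_1\times G_2$ we have $|\tilde S-v|\le4\omega$. Taking a mixed difference eliminates $\tilde V^\pm$ and gives

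$$
|\langle\eta-\bar\eta,\xi-\bar\xi\rangle|\le16\omega\qquad\text{on }G_1\times G_2. \tag{16}
$$

Let $Z$ consist of $G_1-\bar\xi$ and the unit vectors multiplied by $\delta$. Among all $r\times r$ matrices with columns in $Z$, let $W$ maximize $|\det W|$. Cramer's rule gives $|W^{-1}z|\le1$ for $z\in Z$. In particular, the entries of $W^{-1}$ are bounded by $1/\delta$. Together with (16), we obtain

$$
|W^{-1}(\xi^*-\bar\xi)|\le r+1,\qquad|W^T(\eta^*-\bar\eta)|\le17\omega .
$$

Define

$$
a'_{i+1}=\frac{W^{-1}(a_{i+1}-\bar\xi)}{r+1},\qquad b_i'=2(r+1)\,W^T(b_i-\bar\eta),
$$

and add the constraints $a'_{i+1}(x_{i+1})\in Q$ and $b'_i(\lambda_i)\in Q$. Every saddle point satisfies them. Moreover,

$$
2\langle b_i,a_{i+1}\rangle=\langle b_i',a'_{i+1}\rangle+2\langle\bar\eta,a_{i+1}\rangle+2\langle b_i-\bar\eta,\bar\xi\rangle,
$$

and the last two terms can be moved into the node functions.

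The nearest closed intervals are found by a parallel prefix computation. After that, all $i$ are treated independently, using only tables, with polylogarithmic work for each. □

At the bottom of the recursion there are only problems of fixed dimension. For these, the classical nested trisection suffices.

**Lemma 3.2.** *Let $\phi$ be continuous and convex on a polytope in $\mathbb R^m$, with $|\phi|\le M$, and let $0<\nu\le1$. From $C\log^m(2M/\nu)$ values of $\phi$ with error at most $\nu$, one obtains the minimum up to $C\nu$ and a point attaining it up to $C\nu$. For a continuous convex-concave function bounded by $M$ on a product of two such polytopes, $C\log^{2m}(2M/\nu)$ values yield a gap of at most $C\nu$.*

*Proof.* On an interval, evaluate the two trisection points and discard the outer third adjacent to the larger computed value. By convexity, the true value at that trisection point exceeds the value at any discarded point by at most $2\nu$.

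Shrinking the initial interval towards a minimizer by the factor $\nu/(2M)$ gives an interval on which $\phi\le\min\phi+\nu$. After $C\log(2M/\nu)$ steps, one of its points has been discarded. The point with the best computed value therefore satisfies $\phi\le\min\phi+5\nu$.

Partial minimization preserves convexity, so this procedure can be nested over the coordinates. The range of each coordinate is found by enumerating the vertices of the current slice. For a saddle function $H$, apply the result to $\max_\lambda H$ and to $-\min_xH$, evaluating each by an inner search. □

A *sweep* for (3) evaluates each $H_i$ at one point, up to a tolerance $\nu$.

**Theorem 3.3.** *Let (3) be a chain of size at most $M$ in which all $X_i,\Lambda_i$ are boxes. A pair with gap at most $\varepsilon$ can be computed deterministically with polylogarithmically many sweeps. The work per node, the depth, and the required precision $\log(1/\nu)$ are polylogarithmic as well.*

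*Proof.* We use induction on $r$, admitting general polytopes. For $r=0$ the nodes are independent, and Lemma 3.2 solves each of them up to a gap $\varepsilon/N$.

For $r\ge1$, add $\kappa(\|x_i\|_2^2-\|\lambda_i\|_2^2)$ to $H_i$, where $\kappa=\varepsilon/(4mNM^2)$. This changes all gaps by at most $\varepsilon/2$. The modified chain, again called $L$, has a saddle point $(x^*,\lambda^*)$ with

$$
\kappa\big(\|x-x^*\|_2^2+\|\lambda-\lambda^*\|_2^2\big)\le L(x,\lambda^*)-L(x^*,\lambda). \tag{17}
$$

Dividing $a_i$ and $b_i$ by $\sqrt{\mu_0}=(m+1)M^2$ represents $L/\mu_0$ as a normalized chain. After $k$ applications of Theorem 3.1, $L/\mu$ is normalized for $\mu=2^{-k}\mu_0$, on polytopes that still contain $(x^*,\lambda^*)$.

Drop the couplings of this chain, each of which is bounded by $r$, and solve each node up to a gap $1$. The result has gap at most $(2r+1)N\mu$ for $L$ on the small polytopes. By (17), its distance from $(x^*,\lambda^*)$ is at most $\sqrt{(2r+1)N\mu/\kappa}$. The gap on the original polytopes vanishes at the saddle point and has a Lipschitz constant polynomial in $NM$. Hence $k\le C\ell$ halvings reduce it to $\varepsilon/2$.

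During these halvings, the logarithm of the size stays below $C\ell\log\ell$. The number $\mathcal N_r(\ell)$ of evaluations per node therefore satisfies

$$
\mathcal N_0(\ell)\le C\ell^{2m},\qquad\mathcal N_r(\ell)\le C\ell^{2r+13}\,\mathcal N_{r-1}(C\ell\log\ell).
$$

There are at most $m$ levels of recursion, so all arguments stay below $C\ell^2$, and $\mathcal N_r(\ell)$ is polylogarithmic. Disjoint intervals of equal length are processed simultaneously. Thus the same bound holds for the number of sweeps. Depth and work per node satisfy the same recursion, up to additive polylogarithmic terms.

Every polytope that occurs has at most $C\ell^2$ inequalities, so the vertex enumerations have polylogarithmic cost. Every node function is an explicit quadratic polynomial plus the original $H_i$ times a factor of at most $\exp(C\ell^2)$. Values of the original functions with $\log(1/\nu)\le C\ell^2$ are therefore sufficient. □

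## 4 Application to optimal control

We begin with the discrete problem. Here a sweep evaluates each $\varphi_i$ and $\psi_i$ at one point.

**Theorem 4.1.** *Let (2) be feasible, and let all $\varphi_i,\psi_i$ be convex, with values and Lipschitz constants bounded by $M$ on $[-1,1]^{2m}$. One can compute points $z_i\in[-1,1]^m$ whose cost exceeds the optimum by at most $\varepsilon$ and which satisfy $\sum_i\psi_i(z_i,z_{i+1})^+\le\varepsilon$. The number of sweeps, the depth, and the work per stage are polylogarithmic.*

*Proof.* Let $K=(2NM+1)/\varepsilon$ and $F_i=\varphi_i+K\psi_i^+$. This function has Lipschitz constant $K'=M(1+K)$. For $|x|\le1$ and $|\lambda|\le K'$ define

$$
H_i(x,\lambda)=\min_{|z|\le1}\big(F_i(x,z)-\langle\lambda,z\rangle\big),\qquad H_{N+1}=0,
$$

and use the couplings $\langle\lambda_i,x_{i+1}\rangle$. This is a chain of size polynomial in $NM/\varepsilon$, and Lemma 3.2 evaluates its node functions. By the minimax theorem,

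$$
\max_{|\lambda|\le K'}\big(H_i(x_i,\lambda)+\langle\lambda,x_{i+1}\rangle\big)=\min_{|z|\le1}\big(F_i(x_i,z)+K'\|x_{i+1}-z\|_1\big)=F_i(x_i,x_{i+1}).
$$

Theorem 3.3 thus yields an $\varepsilon$-minimizer of $\sum_i F_i$. Its penalized cost exceeds the optimum of (2) by at most $\varepsilon$. This proves the cost bound and gives $K\sum_i\psi_i^+\le2NM+1$. □

For the function space problem (1) we make the following assumptions.

- $A$, $B$, $U$, and $f$ are measurable in $t$.
- Each $U(t)$ is a nonempty closed convex subset of a Euclidean unit ball.
- The norms of $A(t)$, $B(t)$, and the forward transition matrices of $y'=Ay$ are at most $M$.
- The functions $f(t,\cdot,\cdot)$, $f_1$, and $g(t,\cdot)$ are convex, with values and Lipschitz constants bounded by $M$ for $|y|\le2$ and $\|u\|_2\le1$.

Divide $[0,1]$ into $N$ equal closed intervals $\Omega_i$. A sweep now receives piecewise constant values of state and adjoint. Up to the tolerance, it minimizes the integrand in (18) below pointwise, forms the integral and the supremum over each $\Omega_i$, and evaluates $f_1$. We count sweeps as single function space operations, as Newton steps are counted in [14].

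**Theorem 4.2.** *Let (1) be feasible with optimal value $J^*$, and let the above assumptions hold. With $N=\lceil22M^4/\varepsilon\rceil$, one can compute an initial value and a control $u(t)\in U(t)$ whose state satisfies*

$$
J(y,u)\le J^*+\varepsilon,\qquad g(t,y(t))\le\varepsilon,\qquad|y(t)|\le1+\varepsilon\quad\text{for all }t .
$$

*The number of sweeps is at most $C\,(2+\log(M/\varepsilon))^{cm^2}$. The same bound holds for the depth of the remaining arithmetic and for its work per interval.*

*Proof.* Set $\tau=2M^2/N$ and $K=5M/\tau$. For $|x|\le1$ and $|\lambda|\le K$ define

$$
\begin{aligned}
H_i(x,\lambda)={}&\int_{\Omega_i}\min_{u\in U(t)}\big(f(t,x,u)+\tau\|u\|_2^2-\langle\lambda,Ax+Bu\rangle\big)\,dt\\
&-\langle\lambda,x\rangle-\frac\tau N\|\lambda\|_1+K\sup_{t\in\Omega_i}(g(t,x)-\tau)^+ .
\end{aligned}\tag{18}
$$

Let $H_{N+1}=f_1(x)$, and use the couplings $\langle\lambda_i,x_{i+1}\rangle$. This is a chain of size polynomial in $M/\varepsilon$.

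Let $\mathcal K(x,u,\lambda)$ be its Lagrangian before minimization over $u$, so that $L=\min_u\mathcal K$ by measurable selection. With $\rho_i=x_{i+1}-x_i-\int_{\Omega_i}(Ax_i+Bu)\,dt$, we have

$$
\mathcal J(x,u):=\max_\lambda\mathcal K=\sum_i\int_{\Omega_i}\big(f(t,x_i,u)+\tau\|u\|_2^2\big)\,dt+f_1(x_{N+1})+K\pi,
$$

where

$$
\pi=\sum_i\Big(\sum_{q=1}^m\big(|\rho_{i,q}|-\tau/N\big)^++\sup_{t\in\Omega_i}(g(t,x_i)-\tau)^+\Big).
$$

The admissible controls form a weakly compact subset of $L_2$. The minimax theorem therefore gives $\max_\lambda L(x,\lambda)=\min_u\mathcal J(x,u)$.

A feasible state satisfies $|y'|\le2M$. Sampling it at the grid points gives $|\rho_i|\le\tau/N$ and $g(t,x_i)\le\tau$ on $\Omega_i$. Hence $\pi=0$, and $\min\mathcal J\le J^*+2\tau$.

Use Theorem 3.3 to compute $(x,\lambda)$ with gap at most $\nu$, and let $u^\circ$ minimize $\mathcal J(x,\cdot)$. Then $\mathcal J(x,u^\circ)\le J^*+2\tau+\nu$, and

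$$
\mathcal K(x,u^\circ,\lambda)\le\mathcal J(x,u^\circ)\le L(x,\lambda)+\nu .
$$

One more sweep gives a control $u$ with $\mathcal K(x,u,\lambda)\le L(x,\lambda)+\nu$. Strong convexity implies $\|u-u^\circ\|_{L_2}\le2\sqrt{\nu/\tau}$. Since $\mathcal J(x,\cdot)$ has Lipschitz constant $CKM$, a value of $\nu$ polynomially small in $\varepsilon/M$ yields $\mathcal J(x,u)\le J^*+3\tau$.

It follows that $K\pi\le5M$, so $\pi\le\tau$. Thus $\sum_i|\rho_i|\le2\tau$, and $g(t,x_i)\le2\tau$ on $\Omega_i$.

Let $y$ be the state for $u$ with $y(0)=x_1$. Compare it with the function

$$
z(t)=x_i+\int_{(i-1)/N}^t(Ax_i+Bu)\,ds\qquad\text{on }\Omega_i .
$$

This function satisfies the state equation up to a residual bounded by $\tau$ and the jumps $\rho_i$. Variation of constants gives $|y(t)-x_i|\le4M\tau$ on $\Omega_i$, and $|y(1)-x_{N+1}|\le4M\tau$. By Lipschitz continuity, the excess cost and the constraint violations are at most $11M^2\tau\le\varepsilon$. □

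As an example, take the model problem of [16] for $d=1$, written as a first order system with $m=2$. Theorem 4.2 applies uniformly for all regularization parameters in $[0,1]$, including zero. It continues to apply if feasible pointwise bounds on the state and its derivative are imposed together with the control bounds. No assumption on the number or order of the junction points is needed.

These results are complexity bounds and not a proposal for a practical solver, since the exponent grows quadratically with $m$. For the same reason they do not cover the elliptic problems of [16] with $d=2,3$, whose width increases under mesh refinement.
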